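# Below the Noise of One Release: The Optimal Size of a Shared Target for Mechanism Reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor evaluates $R$ draws from a randomized release mechanism on the same $n$ target records and wants to lower-bound the probability that a new draw meets its risk limits. Certificates that count favorable releases can need order $\gamma^{-2}$ records to resolve a risk margin $\gamma$, however many releases are drawn. We determine how many records are really needed. For fixed confidence, reliability tolerance, and number of requirements, the answer is

$$
n\asymp\frac1\gamma+\frac{v+\sigma^2/\log R}{\gamma^2}.
$$

Here $\sigma^2$ bounds the loss variance of one release, and $v$ is the sub-exponential norm of the loss covariance between two independent releases. A single certificate attains this size without knowing $v$, $\sigma$, or $\gamma$. It has finite-sample coverage whatever the dependence among losses. A matching lower bound holds for every prescribed tail of the covariance. A mechanism can therefore be certified from order $1/\gamma$ records when testing one release from its own losses takes order $1/\gamma^2$. The main tool is a reverse Markov inequality that certifies cross-release covariances at scale $1/n$.

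## 1 Introduction

A group that operates a synthetic-data generator may be able to rerun it many times while holding only a small set of labeled target records. It would like to claim that the next release will meet a registered risk limit with high probability. That claim concerns the distribution of true risks across releases, and the group sees each risk only through the same noisy target.

Mahato and Dhungana [1] formulated this problem and proposed two modes of inference. Their named mode tests releases individually and pays a factor $\log R$ in target size. Their direct mode counts favorable scores, subtracts an allowance for false passes, and avoids that factor. Both modes need a target large enough to tell a valid release from an invalid one. This leaves open whether a claim about the mechanism is intrinsically cheaper than a claim about one release, and whether extra draws can substitute for labels.

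With a separate target batch for each release, sampling noise can be removed by deconvolution [4, 5]. A shared target creates two obstacles. Noise common to all releases cannot be distinguished from a shift in their risks. Moreover, deconvolution to accuracy $1/n$ is sensitive to covariances of order $1/n$, while the data determine an individual covariance only to order $n^{-1/2}$. A valid audit must verify a condition that it cannot check pair by pair.

**Contributions.** We show that this verification is possible and that it leads to the optimal target size. **First,** we give a finite-sample upper confidence bound for the exponential moment of the cross-release covariances. It remains informative at scale $1/n$ (Theorem 4). **Second,** we use it to build a reliability certificate that is valid for every mechanism and resolves margins of order

$$
\frac1n+\sqrt{\frac{v+\sigma^2/\log R}{n}}
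$$

(Theorem 7). **Third,** we prove that this order is optimal under every stochastic upper bound on the covariance (Theorem 8). Thus $v$ is the only feature of such a bound that affects the minimax target size. The term $1/\log R$ is needed for widely spread risks. When the risks lie within a fixed multiple of the margin from the limit, polynomially many draws give the full saving (Theorem 10).

| Mode | Sufficient target size for margin $\gamma$ | Effect of more draws |
|---|---|---|
| Named [1] | $\gamma^{-2}\log R$ | raises the target size |
| Direct [1] | $\gamma^{-2}$ | none |
| Deconvolution (this paper) | $\gamma^{-1}+\gamma^{-2}(v+\sigma^2/\log R)$ | lowers the target size |

*Table 1: Orders of magnitude at fixed confidence, tolerance, and number of requirements. The last row is also necessary in the minimax sense.*

## 2 Related work

Learn-then-Test certifies particular configurations by multiple testing [2]. ProxyGuard [1] adds the mechanism-level question and proves that its false-pass allowance is sharp given only a bound on the mean false-pass mass. That result concerns the correction of a bounded score. Our release-level statistics take signed values, and we also use the joint pattern of losses across releases.

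The closest rates come from the estimation of a population of binomial parameters, a problem that goes back to Lord [3]. Tian, Kong, and Valiant [4] obtain Wasserstein error $1/n$ when $n=O(\log R)$. Vinayak et al. [5] obtain the optimal error $1/\sqrt{n\log R}$ for larger $n$. Both assume independent observations, which here would require $nR$ target records. We use a different criterion, the margin at a risk limit, and obtain these two rates from $n$ shared records when $v$ is small. We also identify the additional cost of dependence and keep coverage when it is strong.

Efron [6] expresses the variability of large-scale estimates through moments of the pairwise correlations, and Lemma 6 is an analogue of his expansion. Sun and Stephens [7] model correlated noise in empirical Bayes deconvolution. Maia Polo et al. [8] estimate performance quantiles across prompts under an item-response model. Jordan [9] gives an unbiased estimator of the variance of true error across training seeds from one test set. On CIFAR-10 he finds it twenty times smaller than the test-set variance, so variation below the noise of one run occurs in practice. These works do not give distribution-free reliability certificates.

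Several of our tools are established. Unbiased estimation of an approximating polynomial, with lower bounds from nearly indistinguishable priors, follows [10, 11]. Complex analysis is used for related lower bounds in [12]. We also use Hoeffding's decomposition [13], the median of block estimates [14], and sample splitting to calibrate an adaptive confidence statement [15]. The proof of Theorem 4 uses size-biasing, or planting, in the spirit of [16, 17]. To our knowledge, the resulting confidence bound and the characterization by $v$ are new.

## 3 What it means for an audit to resolve a margin

### 3.1 Releases, target, and certificates

**Assumption 1 (Sealed shared target).** The releases $Q_1,\ldots,Q_R$ are i.i.d. from $G$, the records $Z_1,\ldots,Z_n$ are i.i.d. from $T$, and the evaluation seeds $U_{ri}$ are i.i.d. The three collections are independent. The auditor observes the array

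$$
X_{ri}=X(Q_r,Z_i,U_{ri})\in[0,1]^J .
$$

We call $(G,T,X)$ an *instance*. The seeds allow randomized predictions, and deterministic losses simply ignore them. Any bounded absolute or relative requirement can be rescaled to $[0,1]$.

Fix limits $\tau_j\in(0,1)$ and let $\mu_Q=\mathbb E[X(Q,Z,U)\mid Q]$. Reliability and reliability with margin $\gamma>0$ are

$$
\eta=\Pr\{\mu_{Q,j}<\tau_j\ \text{for all }j\},\qquad
\eta(\gamma)=\Pr\{\mu_{Q,j}\le\tau_j-\gamma\ \text{for all }j\}.
$$

Write $\eta_R$ and $\eta_R(\gamma)$ for the corresponding fractions of the $R$ sampled releases. These fractions are unobserved. Throughout, the error level $\alpha$ and tolerance $\epsilon$ lie in $(0,1/4]$.

**Definition 2 (Certificate and resolution).** A *certificate* is a statistic $L$ of the array with $\Pr\{L\le\eta\}\ge1-\alpha$ at every instance. It *resolves margin* $\gamma$ at a given instance if

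$$
\Pr\{L\ge\eta(\gamma)-\epsilon\}\ge1-\alpha .
$$

Such a certificate validates a reliability target $\eta_0$ with probability at least $1-\alpha$ whenever $\eta(\gamma)>\eta_0+\epsilon$.

### 3.2 Noise within and between releases

Let $\sigma^2\le1/4$ be an almost sure bound on $\max_j\operatorname{Var}(X_j\mid Q)$. For independent releases $Q,Q'$ evaluated on one record with independent seeds, define

$$
c(Q,Q')=\max_{j,j'}\left|\operatorname{Cov}\{X_j(Q,Z,U),X_{j'}(Q',Z,U')\mid Q,Q'\}\right|,
$$

$$
v=\|c(Q,Q')\|_{\psi_1}=\inf\{u>0:\mathbb E e^{c(Q,Q')/u}\le2\}.
$$

We always have $v\le\sigma^2/\log2$. The two scales are comparable when releases tend to fail on the same records, and $v$ is much smaller when their fluctuations are unrelated. Set

$$
v_R=v+\frac{\sigma^2}{\log(eR)},\qquad
\Gamma_{n,R}(v,\sigma)=\frac1n+\sqrt{\frac{v_R}{n}}. \tag{1}
$$

Conditional on the releases, the array has $RJ$ rows, indexed by $a=(r,j)$, and $n$ i.i.d. columns. Let $\mu_r=\mu_{Q_r}$ and let $\Sigma$ be the covariance matrix of a column. With $\operatorname{avg}$ denoting a uniform average that includes diagonal terms, put

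$$
c_{rs}=\max_{j,j'}|\Sigma_{(r,j),(s,j')}|,\qquad
\Lambda(t)=\operatorname{avg}_{r,s}e^{tc_{rs}}.
$$

Thus $c_{rs}=c(Q_r,Q_s)$ for $r\ne s$, and $c_{rr}\le\sigma^2$.

## 4 From the loss array to the optimal margin

Appendix A proves every statement in this section.

### 4.1 Why counting favorable scores is not enough

**Proposition 3 (Counting barrier).** Let $J=1$ and $\tau=1/2$, and let all entries of the array be independent Bernoulli variables with mean $1/2-\gamma$. Fix a $[0,1]$-valued score of one release's $n$ losses whose expectation is at most $\kappa$ for every invalid release. Its average $\bar S$ over the releases satisfies

$$
\mathbb E[\bar S-\kappa]_+\le\gamma\sqrt{2n}+\frac1{2\sqrt R}.
$$

This instance has $\eta(\gamma)=1$ and $v=0$. The direct and smooth certificates of [1] are at most $[\bar S-\kappa]_+$ for their respective scores. The named bound is at most $\bar S$ for the score $\mathbf 1\{p\text{-value}\le\alpha\}$, which has $\kappa=\alpha$. For every $R\ge4$, each therefore needs $n\gtrsim\gamma^{-2}$ to resolve margin $\gamma$ here.

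### 4.2 Certifying the dependence

Let $N=\lfloor n/3\rfloor$. We use the first $2N$ records to measure dependence. Define

$$
D_{ai}=\frac{X_{a,2i-1}-X_{a,2i}}{\sqrt2},\qquad
H(\theta)=\operatorname{avg}_{a,a'}\prod_{i=1}^N(1+\theta D_{ai}D_{a'i}).
$$

Expanding the product gives a sum of squares:

$$
H(\theta)=\sum_{S\subseteq[N]}\theta^{|S|}\Big(\operatorname{avg}_a\prod_{i\in S}D_{ai}\Big)^2. \tag{2}
$$

For $\theta\ge0$, this shows that $H$ is nondecreasing in $\theta$ and that adding records cannot decrease it.

**Theorem 4 (Reverse Markov inequality for cross-release covariance).** Condition on any fixed releases. For $\theta\in[0,1]$ and $u\in(0,1)$, we have $\mathbb EH(\theta)\le\Lambda(N\theta)$ and

$$
\Pr\Big\{\Lambda(N\theta/5)\ge\frac{2J^2}{u}H(\theta)\Big\}\le u+e^{-N/8}. \tag{3}
$$

**Interpretation.** Markov's inequality says that a nonnegative statistic is rarely far above its mean. An audit needs the opposite direction, which fails in general because rare samples can carry the mean. For $H$, such samples can be found inside an ordinary sample four times as large. By (2), the remaining records cannot hide them. At $\theta=1$, a moderate value of $H$ certifies that almost all covariances are $O(1/n)$.

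### 4.3 A polynomial of the true risk

Set

$$
\ell=\Big\lceil\log\frac{100J}{\alpha\epsilon}\Big\rceil\ge8,\qquad\delta=e^{-\ell}.
$$

We replace the validity indicator by a polynomial whose derivatives are small wherever its value is close to zero or one.

**Lemma 5 (Polynomial step).** For $\gamma\in(0,1]$ and $M=100\ell/\gamma$, there is an explicit polynomial $p_\gamma$ of degree at most $M$ with the following properties on $[-1,1]$:

1. $0<p_\gamma<1$;
2. $p_\gamma(x)\le6\delta$ for $x\ge0$, and $p_\gamma(x)\ge1-6\delta$ for $x\le-\gamma$;
3. $|p_\gamma^{(k)}|\le M^kp_\gamma(1-p_\gamma)$ for every $k\ge1$.

A polynomial $f$ on $\mathbb R^J$ of degree at most $b$ can be estimated without bias from a block of $b$ records. Replace each monomial $x_{j_1}\cdots x_{j_k}$ by the average of $X_{ri_1,j_1}\cdots X_{ri_k,j_k}$ over distinct indices $i_1,\ldots,i_k$ in the block. Call the result $\widehat f_r$, and let $\widehat f=\operatorname{avg}_r\widehat f_r$. Write $\|\nabla^kf\|_1$ for the sum of the absolute values of all $J^k$ partial derivatives of order $k$.

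**Lemma 6 (Variance on a shared block).** Conditional on the releases, $\mathbb E\widehat f=\operatorname{avg}_rf(\mu_r)$ and

$$
\operatorname{Var}\widehat f\le\sum_{k=1}^b\frac{(e/b)^k}{k!}\,
\operatorname{avg}_{r,s}\|\nabla^kf(\mu_r)\|_1\,\|\nabla^kf(\mu_s)\|_1\,c_{rs}^k. \tag{4}
$$

With the derivative bounds of Lemma 5, this series sums to an exponential in $c_{rs}$. Theorem 4 controls exactly that quantity.

### 4.4 The deconvolution certificate

Beyond the requirements, the auditor registers only $\alpha$ and $\epsilon$. The procedure has three steps.

1. **Measure dependence.** Let $\widehat\theta=\max\{\theta\in[0,1]:H(\theta)\le e^\ell\}$ and $\widehat t=N\widehat\theta/5$.
2. **Choose the margin.** With $b=\lfloor N/(2\ell+1)\rfloor$, set
$$
\widehat\gamma=\frac{2000J\ell^{3/2}}{\sqrt{b\,\widehat t}},\qquad
f(x)=\prod_{j=1}^Jp_{\widehat\gamma}(x_j-\tau_j).
$$
3. **Estimate.** Form $2\ell+1$ disjoint blocks of $b$ unused records. Let $\widehat\eta$ be the median of their estimates $\widehat f$.

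If $N<8\ell$, or if step 2 gives $\widehat\gamma\ge1$, return $\widehat\gamma=1$ and $\widehat\eta=0$ instead. Report

$$
L^{\rm dec}=\big[\widehat\eta-\epsilon/4-\Delta_R\big]_+,\qquad
\Delta_R=\sqrt{\frac{\log(2/\alpha)}{2R}}.
$$

**Theorem 7 (Adaptive reliability inference with a shared target).** Under Assumption 1, the following statements hold at every instance.

(a) Conditional on the releases, with probability at least $1-3\delta$,

$$
\eta_R(\widehat\gamma)-\epsilon/4\le\widehat\eta\le\eta_R+\epsilon/4 .
$$

(b) $\Pr\{L^{\rm dec}\le\eta\}\ge1-\alpha$.

(c) If $R\ge8\epsilon^{-2}\log(2/\alpha)$, then $L^{\rm dec}$ resolves the margin

$$
\gamma_*=4\cdot10^4\,J\ell^2\,\Gamma_{n,R}(v,\sigma).
$$

**Interpretation.** Dependence changes the margin that the audit reports and has no effect on its coverage guarantee. Strongly correlated losses make $H$ grow quickly, and the procedure then uses a polynomial of low degree. Weakly correlated losses permit a degree of order $n$. In that case each $\widehat f_r$ may be extremely noisy, although their average is accurate.

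One evaluation of $H$ takes $O(R^2J^2n)$ arithmetic operations. For fixed $J$, each $\widehat f_r$ is obtained in polynomially many operations from the coefficients of $\prod_i(1+\langle z,X_{ri}\rangle)$.

### 4.5 Why each term is necessary

Another summary of the covariances might seem able to give a better rate. To exclude this, we prescribe their entire tail. For a random variable $V\in[0,\sigma^2]$, let $\mathcal P(V,\sigma)$ contain the instances with loss variances at most $\sigma^2$ and

$$
\Pr\{c(Q,Q')>u\}\le\Pr\{V>u\}\quad\text{for all }u\ge0.
$$

**Theorem 8 (Optimality for every covariance tail).** Let $J=1$ and $\tau=1/2$. For every $n$, $R$, $\sigma^2\le1/4$, and $V\in[0,\sigma^2]$, a certificate that resolves margin $\gamma$ throughout $\mathcal P(V,\sigma)$ must have

$$
\gamma\ge\frac1{1500}\,\Gamma_{n,R}(\|V\|_{\psi_1},\sigma).
$$

The certificate may depend on $V$ and $\sigma$. When $\sigma^2=1/4$, the conclusion holds even if coverage is required only on $\mathcal P(V,\sigma)$.

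Adding requirements with zero loss extends the bound to any $J$. Every instance in $\mathcal P(V,\sigma)$ has $v\le\|V\|_{\psi_1}$, so solving (1) for $n$ gives the following consequence of Theorems 7 and 8.

**Corollary 9 (Optimal target size).** Fix $\alpha,\epsilon,J$, take all limits equal to $1/2$, and let $R\ge8\epsilon^{-2}\log(2/\alpha)$ and $\gamma\in(0,1/2]$. The smallest $n$ at which some certificate resolves margin $\gamma$ throughout $\mathcal P(V,\sigma)$ is

$$
\boxed{\;n\asymp\frac1\gamma+\frac{\|V\|_{\psi_1}+\sigma^2/\log(eR)}{\gamma^2}\;}
$$

with constants depending only on $\alpha,\epsilon,J$. The certificate $L^{\rm dec}$ attains this order for all $V$, $\sigma$, and $\gamma$ at once.

**Comparison with independent batches.** For $V=0$ and $\sigma^2=1/4$, the lower bound can be proved using only instances with independent rows. It therefore also applies when each release receives its own batch of $n$ records. Whenever $v\lesssim1/\log R$, one shared batch attains the best worst-case margin available from $R$ independent batches, with $R$ times fewer labels.

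### 4.6 Mechanisms with concentrated risks

Over the whole class, reaching $n\asymp1/\gamma$ requires exponentially many draws. The requirement is far weaker when the risks vary on the same scale as the margin.

**Theorem 10 (Polynomially many draws).** Let $J=1$ and fix $\alpha$, $\epsilon$, and $K\ge1$. There are an even integer $k$ and a constant $C$, depending only on these three numbers, with the following property. For each registered $\gamma\in(0,1)$ there is a certificate, valid at every instance, that resolves margin $\gamma$ whenever $|\mu_Q-\tau|\le K\gamma$ almost surely, $R\ge C$, and

$$
n\ge C\Big(\frac1\gamma+\frac{v+\sigma^2R^{-1/k}}{\gamma^2}\Big).
$$

At the instance of Proposition 3, order $1/\gamma$ records and order $\gamma^{-k}$ draws thus suffice. The counting certificates need order $1/\gamma^2$ records there.

## 5 Worked mechanisms

Table 2 evaluates the bound for one requirement, with $R$ large enough that its term is negligible.

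| Source of variation in a release's loss | Order of $v$ | Sufficient target size |
|---|---|---|
| Evaluation seed only | $0$ | $\gamma^{-1}$ |
| Random effects on $d$ subgroups | $\sigma^2/\sqrt d$ | $\gamma^{-1}+\sigma^2\gamma^{-2}/\sqrt d$ |
| One of $d$ equally likely, uncorrelated error patterns | $\sigma^2/\log(d+1)$ | $\gamma^{-1}+\sigma^2\gamma^{-2}/\log(d+1)$ |
| One error pattern common to all releases | $\sigma^2$ | $\gamma^{-1}+\sigma^2\gamma^{-2}$ |

*Table 2: Four dependence structures with the same single-release variance.*

In the second row, a record consists of a uniform subgroup $g\in[d]$ and an independent uniform sign $\zeta$. A release carries independent uniform signs $s_1,\ldots,s_d$ and has loss $\mu_Q+\sigma\zeta s_g$, where $\mu_Q\in[\sigma,1-\sigma]$. The covariance of two releases is $\sigma^2$ times an average of $d$ independent signs.

The second and third rows have the same root-mean-square covariance, $\sigma^2/\sqrt d$. Their target sizes differ greatly, and Theorem 8 with $V=\sigma^2\,\mathrm{Bernoulli}(1/d)$ shows that the larger one is necessary for its class. Average correlation is therefore not an adequate planning quantity.

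A record that is hard for every model contributes to $v$. This additive effect cancels in a relative requirement if each draw includes its own run of a reference procedure with the same mean loss on each record. It can also be removed by subtracting each column's average loss and rescaling. Theorem 7(a) still applies after that subtraction, because its proof uses only bounded i.i.d. columns. The claim then concerns deviations from the average risk of the sampled releases.

## 6 Limits of the guarantee

The rates are sharp in $n$, $R$, $\gamma$, $\sigma$, and the covariance tail. We do not claim that the factor $J\ell^2$ is optimal. The numerical constants are too large for routine audits, and we report no experiments.

Optimality is minimax over $\mathcal P(V,\sigma)$ among procedures that see the loss array. Particular instances can be easier, as Theorem 10 shows. The lower bound for the $\log R$ term uses randomized evaluation. When $v$ is comparable to $\sigma^2$, as may be typical for absolute risks, the target size returns to order $\gamma^{-1}+\sigma^2\gamma^{-2}$. We do not treat stratified targets or mechanisms tuned after target access.

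## 7 Conclusion

The optimal size of a shared target is governed by the covariance between two releases. The variance of a single release enters only through a term that shrinks as more releases are drawn. An auditor can measure the relevant dependence on the same sealed target and attain the optimal order without assuming anything about it.

## Appendix A: Proofs

### A.1 The counting barrier and the dependence bound

**Proof of Proposition 3.** A release with Bernoulli$(1/2)$ losses is invalid, so its expected score is at most $\kappa$. The KL divergence of Bernoulli$(1/2-\gamma)$ from Bernoulli$(1/2)$ is at most $4\gamma^2$. Pinsker's inequality gives $\mathbb E\bar S\le\kappa+\gamma\sqrt{2n}$. The scores are independent, so $\mathbb E|\bar S-\mathbb E\bar S|\le1/(2\sqrt R)$. ∎

**Proof of Theorem 4.** The vectors $D_i=(D_{ai})_a$ are i.i.d. with some law $P$. They satisfy

$$
|D_{ai}D_{a'i}|\le\tfrac12,\qquad \mathbb ED_{ai}D_{a'i}=\Sigma_{aa'},\qquad|\Sigma_{aa'}|\le\tfrac14 .
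$$

Hence $\mathbb EH(\theta)=\operatorname{avg}_{a,a'}(1+\theta\Sigma_{aa'})^N\le\Lambda(N\theta)$.

For (3), put $m=\lceil N/4\rceil$ and $\Psi=\operatorname{avg}_{a,a'}(1+\theta\Sigma_{aa'})^m$. Extend $D_1,\ldots,D_N$ to an infinite i.i.d. sequence. Independently, draw a pair $(a,a')$ with probability proportional to $(1+\theta\Sigma_{aa'})^m$. Then keep each index $i$, using independent coins, with probability

$$
\tfrac23(1+\theta D_{ai}D_{a'i})\in[\tfrac13,1].
$$

Let $Y=(Y_1,\ldots,Y_m)$ be the first $m$ kept vectors. Given the pair, they are i.i.d. with density $(1+\theta y_ay_{a'})/(1+\theta\Sigma_{aa'})$ relative to $P$. Averaging over the pair shows that $Y$ has density $H_m/\Psi$ relative to $P^m$, where

$$
H_m(y)=\operatorname{avg}_{a,a'}\prod_{i=1}^m(1+\theta y_{ai}y_{a'i}).
$$

Consequently,

$$
\Pr\{H_m(Y)\le u\Psi\}=\int\mathbf 1\{H_m\le u\Psi\}\frac{H_m}{\Psi}\,dP^m\le u .
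$$

Given the pair, indices are kept independently with probability $\frac23(1+\theta\Sigma_{aa'})\ge\frac12$. By Hoeffding's inequality, fewer than $m$ of the first $N$ are kept with probability at most $e^{-N/8}$. Outside this event $Y$ is a subsample of $D_1,\ldots,D_N$, and (2) gives $H(\theta)\ge H_m(Y)$. Thus

$$
\Pr\{H(\theta)\le u\Psi\}\le u+e^{-N/8}. \tag{5}
$$

It remains to compare $\Psi$ with $\Lambda$. Entrywise powers of $\Sigma$ are positive semidefinite by the Schur product theorem, so $\operatorname{avg}_{a,a'}(\Sigma_{aa'})^k\ge0$ for every $k$. The binomial expansion gives $\operatorname{avg}(1-\theta\Sigma_{aa'})^m\le\Psi$, and therefore $\operatorname{avg}(1+\theta|\Sigma_{aa'}|)^m\le2\Psi$. Since $\log(1+x)\ge4x/5$ on $[0,1/4]$,

$$
\Lambda(N\theta/5)\le J^2\operatorname{avg}_{a,a'}e^{N\theta|\Sigma_{aa'}|/5}\le2J^2\Psi .
$$

The event in (3) is thus contained in the event in (5). ∎

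### A.2 The polynomial and its estimator

**Proof of Lemma 5.** Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $A=\sqrt{2\ell}\ge4$ and

$$
g(u)=\frac12+\frac1\pi\int_0^A\frac{\sin\omega u}{\omega}e^{-\omega^2/2}\,d\omega .
$$

The same formula with upper limit $\infty$ gives $\Phi(u)$. Let $g_d$ be the Taylor polynomial of $g$ at zero of degree $d=\lceil18\ell/\gamma\rceil\le M$. Define

$$
p_\gamma(x)=\frac{g_d(u)+3\delta}{1+6\delta},\qquad u=-A\Big(1+\frac{2x}\gamma\Big).
$$

For $|x|\le1$ we have $A|u|\le6\ell/\gamma$. We need three estimates on this range.

*Frequency truncation.* Differentiation under the integral gives $|g^{(k)}|\le A^k$ for $k\ge1$. For $0\le k\le\ell$,

$$
|g^{(k)}-\Phi^{(k)}|\le\frac1\pi\int_A^\infty\omega^{k-1}e^{-\omega^2/2}\,d\omega\le\delta A^k, \tag{6}
$$

because the logarithmic derivative of the integrand is at most $-A/2$.

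*Taylor truncation.* Let $0\le k\le d$ and $j=d+1-k$. Taylor's theorem and the inequality $y^j/j!\le e^{ey-j}$ give

$$
|g_d^{(k)}-g^{(k)}|\le A^k\frac{(A|u|)^j}{j!}\le(eA)^ke^{6e\ell/\gamma-d-1}\le\delta(eA)^k. \tag{7}
$$

*Normal derivatives.* Write $m(u)=\Phi(-|u|)+\delta$ and let $\zeta$ be standard normal. For $1\le k\le\ell$, the integral representation of Hermite polynomials and Minkowski's inequality give

$$
|\Phi^{(k)}(u)|=|\mathbb E(u+i\zeta)^{k-1}|\,\phi(u)\le(|u|+A)^{k-1}\phi(u).
$$

For $|u|\le A$, use the Mills ratio bound $\phi(u)\le(1+|u|)\Phi(-|u|)$. For $|u|\ge A$, use that $|u|^{k-1}\phi(u)$ decreases in $|u|$. In both cases,

$$
|\Phi^{(k)}(u)|\le(2A)^km(u). \tag{8}
$$

Taking $k=0$ in (6) and (7) yields $|g_d-\Phi|\le2\delta$. Hence $p_\gamma$ and $1-p_\gamma$ are both at least $m(u)/(1+6\delta)$. This proves property 1 and shows that $p_\gamma(1-p_\gamma)\ge m(u)/3$. Property 2 follows because $u\le-A$ for $x\ge0$, $u\ge A$ for $x\le-\gamma$, and $\Phi(-A)\le\delta$.

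Finally, $|g_d^{(k)}|\le3(eA)^km(u)$ for every $k\ge1$. For $k\le\ell$ this follows from (6)–(8). For $\ell<k\le d$ it follows from (7) and $|g^{(k)}|\le A^k\le\delta(eA)^k$. For $k>d$ the derivative vanishes. The chain rule now gives

$$
|p_\gamma^{(k)}|\le9(4e\ell/\gamma)^kp_\gamma(1-p_\gamma),
$$

which implies property 3 because $36e<100$. ∎

**Proof of Lemma 6.** Write $(b)_k=b(b-1)\cdots(b-k+1)$ and $\xi_{ri}=X_{ri}-\mu_r$. Then

$$
\widehat f_r=\sum_{k=0}^b\frac1{(b)_k}\sum_{S\subseteq[b],\,|S|=k}\nabla^kf(\mu_r)\big[(\xi_{ri})_{i\in S}\big].
$$

Indeed, both sides are symmetric and affine in each of the $b$ observations, and both equal $f(x)$ when all observations equal $x$. Polarization shows that they coincide.

Terms with $S\ne\varnothing$ have mean zero. Terms with different sets $S$ are uncorrelated, even for different releases, because the columns are independent. If $\Sigma_{rs}$ denotes the $J\times J$ block of $\Sigma$, it follows that

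$$
\operatorname{Cov}(\widehat f_r,\widehat f_s)=\sum_{k=1}^b\frac{\langle\nabla^kf(\mu_r),\Sigma_{rs}^{\otimes k}\nabla^kf(\mu_s)\rangle}{k!\,(b)_k}.
$$

Every entry of $\Sigma_{rs}^{\otimes k}$ has absolute value at most $c_{rs}^k$. Also $(b)_k^{1/k}\ge(b!)^{1/b}\ge b/e$. Averaging over $r,s$ proves (4). ∎

### A.3 Coverage and resolution

**Proof of Theorem 7.** *Part (a).* Condition on the releases. The default output satisfies the claim because $\eta_R(1)=0$. We may therefore assume $N\ge8\ell$. Then $b\ge1$ and $N\le2b(2\ell+1)\le5b\ell$.

We first show that

$$
\Pr\{\Lambda(\widehat t)>e^{4\ell}\}\le2\delta. \tag{9}
$$

This is immediate if $\Lambda(N/5)\le e^{4\ell}$. Otherwise, let $\theta_1\in(0,1)$ be the nonrandom solution of $\Lambda(N\theta_1/5)=e^{4\ell}$. The event in (9) implies $\widehat\theta>\theta_1$, and hence $H(\theta_1)\le e^\ell$. On that event,

$$
2J^2H(\theta_1)/\delta\le2J^2e^{2\ell}\le\Lambda(N\theta_1/5).
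$$

Theorem 4 with $u=\delta$ bounds its probability by $\delta+e^{-N/8}\le2\delta$.

Now condition also on the first $2N$ records, and suppose that $\Lambda(\widehat t)\le e^{4\ell}$ and $\widehat\gamma<1$. With $M=100\ell/\widehat\gamma$, we have

$$
(JM)^2=\frac{b\,\widehat t}{400\ell}.
$$

Since $\widehat t\le N/5\le b\ell$, the degree of $f$ is at most $JM\le b/20$. The block estimator is therefore defined.

Write $f_r=f(\mu_r)$ and $h_r=f_r(1-f_r)+\delta\in[\delta,1]$, with averages $\bar f$ and $\bar h$. Each factor of $f$ is at least $f$, so Lemma 5 bounds every partial derivative of order $k\ge1$ by $M^kf(1-f)$. Thus $\|\nabla^kf(\mu_r)\|_1\le(JM)^kh_r$. Lemma 6 gives

$$
\operatorname{Var}\widehat f\le\operatorname{avg}_{r,s}h_rh_s\big(e^{\lambda\widehat tc_{rs}}-1\big),\qquad\lambda=\frac e{400\ell}<1.
$$

Apply Jensen's inequality to $x\mapsto x^\lambda$, with weights proportional to $h_rh_s$. This yields

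$$
\operatorname{Var}\widehat f\le\bar h^2\Big\{\Big(\frac{\Lambda(\widehat t)}{\bar h^2}\Big)^\lambda-1\Big\}
\le\bar h^2(e^{6\ell\lambda}-1)\le\frac{\bar h^2}{16}.
$$

By Chebyshev's inequality, a block has $|\widehat f-\bar f|>\bar h$ with probability at most $1/16$. The blocks are independent, so their median has this error with probability at most

$$
2^{2\ell+1}16^{-(2\ell+1)/2}\le\delta .
$$

Outside that event,

$$
\operatorname{avg}_rf_r^2-\delta\le\widehat\eta\le\operatorname{avg}_r(2f_r-f_r^2)+\delta .
$$

Every release has $2f_r-f_r^2\le1$, and an invalid release has $f_r\le6\delta$. A release with margin $\widehat\gamma$ has $f_r^2\ge1-12J\delta$. Therefore

$$
\eta_R(\widehat\gamma)-13J\delta\le\widehat\eta\le\eta_R+13\delta .
$$

Since $13J\delta\le\epsilon/4$, part (a) follows.

*Part (b).* Hoeffding's inequality over the releases gives $\eta_R\le\eta+\Delta_R$ except with probability $\alpha/2$. Combine this with (a) and $3\delta\le\alpha/2$.

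*Part (c).* If $N<8\ell$, then $\gamma_*\ge1$ and $\eta(\gamma_*)=0$. Otherwise $N\ge n/4$. Let $\theta_0=\min\{1,1/(Nv_R)\}$, with $1/0=\infty$. Averaging also over the releases, and separating the diagonal terms of $\Lambda$, gives

$$
\mathbb EH(\theta_0)\le\mathbb Ee^{N\theta_0c(Q,Q')}+\frac{e^{N\theta_0\sigma^2}}R\le2+e<5 .
$$

By Markov's inequality, $\widehat\theta\ge\theta_0$ except with probability $5\delta$. In that case $b\,\widehat t\ge N^2\theta_0/(25\ell)$, so

$$
\widehat\gamma\le10^4J\ell^2\max\Big\{\frac1N,\sqrt{\frac{v_R}N}\Big\}\le\gamma_* .
$$

Hoeffding's inequality gives $\eta_R(\gamma_*)\ge\eta(\gamma_*)-\Delta_R$ except with probability $\alpha/2$. The condition on $R$ gives $\Delta_R\le\epsilon/4$. Together with (a), these facts imply $L^{\rm dec}\ge\eta(\gamma_*)-\epsilon$ outside an event of probability $8\delta+\alpha/2\le\alpha$. ∎

### A.4 The lower bound

For $q\in(0,1]$ and $|x|\le1/4$, let $P_x$ put probabilities $q(1-x)/2$, $1-q$, and $q(1+x)/2$ on the losses $0$, $1/2$, and $1$. Its mean is $(1+qx)/2$ and its variance is at most $q/4$.

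**Lemma 11 (Indistinguishable risk distributions).** If $1\le y\le nq$, there are priors $\nu_+,\nu_-$ on $[-1/4,1/4]$ and a number $x_0\ge1/(250\sqrt{nqy})$ such that $\nu_\pm(\{\pm x_0\})\ge14/15$ and

$$
\operatorname{TV}\Big(\int P_x^n\,d\nu_+,\int P_x^n\,d\nu_-\Big)\le\frac{e^{-y}}{50}.
$$

For every $n$ and $q$, there are also priors with the same atom condition, $x_0\ge1/(250n)$, and total variation zero.

*Proof.* Let $w=1/50$ and

$$
\mathcal K(z)=\frac{2w\cos\pi w}{(z^2-w^2)\cos\pi z}.
$$

The residues at $w$ and $-w$ are $1$ and $-1$. The other poles are the half-integers. By the partial fraction expansion of the tangent, their residues have total absolute value

$$
\frac{2w\cos\pi w}{\pi}\sum_{j\in\mathbb Z+1/2}\frac1{j^2-w^2}=2\sin\pi w .
$$

Because $\mathcal K$ is even, the signed measure that places each residue at its pole is odd. Its positive and negative parts thus both have mass $1+\sin\pi w$.

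For a scale $s\ge1$, normalize these parts and push them forward by $x(z)=\frac14\sin(z/s)$. This defines $\nu_+$ and $\nu_-$. We have $x_0=x(w)\ge1/(250s)$, and the mass at $\pm x_0$ is at least $1-\pi w\ge14/15$.

Fix a function $\varphi$ of the $n$ losses with $|\varphi|\le1$. Its expectation under $P_x^n$ is a polynomial in $x$. Substituting $x=x(z)$ gives an entire function $F(z)$ with

$$
|F(z)|\le\Big(1-q+q\,\frac{|1+x(z)|+|1-x(z)|}2\Big)^n. \tag{10}
$$

Integrate $\mathcal KF$ around rectangles whose horizontal sides lie on $\operatorname{Im}z=\pm y$ and whose vertical sides pass through large integers. The vertical contributions tend to zero, since $F$ is bounded on the strip and $|\cos\pi z|\ge1$ on those sides. On each horizontal line, $|\cos\pi z|\ge\sinh\pi y$, and Cauchy–Schwarz gives $\int|z^2-w^2|^{-1}|dz|\le\pi/y$. The residue theorem therefore shows that

$$
\frac12\Big|\int\mathbb E_{P_x^n}\varphi\;d(\nu_+-\nu_-)\Big|\le\frac w{y\sinh\pi y}\sup_{|\operatorname{Im}z|=y}|F(z)|. \tag{11}
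$$

The supremum of the left side over $\varphi$ is the total variation distance.

For the first claim, take $s=\sqrt{nqy}\ge y$. On the two lines, $|\operatorname{Re}x|\le1/2$ and $|\operatorname{Im}x|\le y/(3s)$. Hence $|1\pm x|\le1\pm\operatorname{Re}x+(\operatorname{Im}x)^2$, and (10) gives $|F|\le e^{y/9}$. For $y\ge1$, the right side of (11) is then at most $we^{-y}$.

For the second claim, take $s=n$. Now (10) gives $|F|\le(1+|x|)^n\le2^ne^y$ for every $y>0$. Let $y\to\infty$ in (11). ∎

**Proof of Theorem 8.** Write $v=\|V\|_{\psi_1}$. A statistic that resolves one margin also resolves every larger margin. It thus suffices to exhibit margins that cannot be resolved.

*The term $1/n$.* Let $\gamma_1=1/(5n)$. The instance with constant loss $1/2-\gamma_1$ belongs to $\mathcal P(V,\sigma)$, and resolving $\gamma_1$ forces $\Pr\{L\ge1/2\}\ge3/4$. Modify the target so that, with probability $2\gamma_1$, a record gives loss one to all releases. Every risk becomes $1/2+2\gamma_1^2$, so coverage forces $\Pr\{L\ge1/2\}\le1/4$. The two array laws are within total variation $2n\gamma_1=2/5$, a contradiction. Hence $\gamma\ge1/(5n)$.

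*A testing observation.* Consider two priors on $\mathcal P(V,\sigma)$. Suppose that $\mathbb E\{1-\eta(\gamma')\}\le1/15$ under the first and $\mathbb E\eta\le1/15$ under the second. If $L$ has coverage and resolves $\gamma'$ on the class, Markov's inequality gives

$$
\Pr\nolimits_1\{L\ge\tfrac12\}\ge\tfrac34-\tfrac4{15},\qquad
\Pr\nolimits_2\{L\ge\tfrac12\}\le\tfrac14+\tfrac2{15}.
$$

The two mixture laws of the array must then be at total variation at least $1/10$.

*The term $\sqrt{v/n}$.* Suppose that $nv\ge2$. There is an integer $K\ge1$ with

$$
\Pr\{V\ge\tfrac v8\log(eK)\}\ge1/K. \tag{12}
$$

Otherwise $Y=e^{8V/v-1}$ would satisfy $\Pr\{Y\ge K\}<1/K$ for all such $K$, and hence $\Pr\{Y\ge u\}\le2/u$ for all $u>0$. This would give $\mathbb Ee^{V/v}\le\frac87(2e)^{1/8}<2$. But $\mathbb Ee^{V/v}=2$, because $V$ is bounded and $v>0$.

Set $y=\log(eK)$ and $q=vy/2$. Then $y\le nq$, and (12) implies $q/4\le\sigma^2$. Let $Q$ be uniform on $[K]$. Let a record have $K$ independent coordinates with laws $P_{x_1},\ldots,P_{x_K}$, and let the loss of $Q$ be coordinate $Q$. We have $c(Q,Q')\le(q/4)\mathbf 1\{Q=Q'\}$, so (12) places every such instance in $\mathcal P(V,\sigma)$.

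Draw $x_1,\ldots,x_K$ independently from $\nu_-$ for the first prior and from $\nu_+$ for the second. The testing observation applies with $\gamma'=qx_0/2$. By Lemma 11, the two laws of all records and releases are within total variation $Ke^{-y}/50<1/10$. Therefore

$$
\gamma\ge\frac{qx_0}2\ge\frac1{500}\sqrt{\frac v{2n}}.
$$

*The term involving $R$.* Set $q=4\sigma^2$ and $y=\log(eR)$, and suppose that $y\le nq$. Let a release be a number $x$ drawn from $\nu_-$ or from $\nu_+$. Let its loss ignore the record and have law $P_x$ through the evaluation seed. Both instances have $c=0$ and belong to the class. Their rows are independent, so their array laws are within total variation $Re^{-y}/50<1/10$. The testing observation gives

$$
\gamma\ge\frac{qx_0}2\ge\frac{\sigma}{250\sqrt{n\log(eR)}}.
$$

*Combining the bounds.* Only the first step used coverage outside the class. If $\sigma^2=1/4$, replace it by the last construction with $q=1$ and the priors at total variation zero. In either case, $1/n\le500\gamma$.

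If $nv<2$, then $\sqrt{v/n}\le\sqrt2/n$. If $4n\sigma^2<\log(eR)$, then $\sigma/\sqrt{n\log(eR)}\le1/(2n)$. In all cases,

$$
\Gamma_{n,R}(v,\sigma)\le\frac1n+\sqrt{\frac vn}+\frac\sigma{\sqrt{n\log(eR)}}\le(500+708+250)\gamma\le1500\gamma .\qquad∎
$$

### A.5 Concentrated risks

**Proof of Theorem 10.** Constants in this proof depend only on $\alpha,\epsilon,K$.

*A polynomial majorant.* There is a polynomial $P$ of even degree $k\ge2$ such that

- $P\ge\epsilon/8$ on $\mathbb R$, and $P\ge1$ on $[0,\infty)$;
- $P\le\epsilon/4$ on $[-K,-1]$, and $P\le1+\epsilon/4$ on $[-K,K]$.

To construct it, approximate $\min\{1,(1+u)_+\}+3\epsilon/16$ by a polynomial within $\epsilon/32$ on $[-3K,3K]$. Then add $(u/2K)^k$ for a sufficiently large even $k$. Since $P$ is positive and has degree $k$, some constant $A$ satisfies $|P^{(j)}|\le AP^{1-j/k}$ on $\mathbb R$ for $1\le j\le k$.

Let $f(x)=P((x-\tau)/\gamma)$ and $\bar f=\operatorname{avg}_rf(\mu_r)$. At every instance, $\bar f\ge\max\{1-\eta_R,\epsilon/8\}$. If $N<k$, report zero. Otherwise compute $\widehat f$ on the last $N$ records. Condition on the releases and put $m=(\operatorname{avg}_{r,s}c_{rs}^k)^{1/k}$. Lemma 6 and Hölder's inequality give

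$$
\operatorname{Var}\widehat f\le A^2\sum_{j=1}^k\frac1{j!}\Big(\frac{em}{N\gamma^2}\Big)^j\bar f^{\,2-2j/k}
\le\Big(\frac{8A}\epsilon\Big)^2\bar f^{\,2}\big(e^{em/(N\gamma^2)}-1\big).
$$

By Chebyshev's inequality, there is a constant $\beta>0$ such that $m\le\beta N\gamma^2$ implies

$$
\Pr\{|\widehat f-\bar f|>\epsilon\bar f/8\}\le\alpha/4. \tag{13}
$$

*Checking the condition.* For each $k$-subset $S$ of $[N]$, let $g_S=(\operatorname{avg}_r\prod_{i\in S}D_{ri})^2$. Let $W$ be the average of these variables. Since $k$ is even, $\mathbb Eg_S=m^k$. The conditional expectation of $g_S$ given $j$ of its arguments is nonnegative and at most $\operatorname{avg}c_{rs}^{k-j}\le m^{k-j}$. Consequently $\mathbb Eg_Sg_{S'}\le m^{2k-j}$ when $|S\cap S'|=j$.

At most a fraction $\binom kj(k/N)^j$ of the pairs $(S,S')$ have this overlap, and disjoint sets give independent variables. For $m>0$ it follows that

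$$
\operatorname{Var}W\le m^{2k}\big(e^{k^2/(Nm)}-1\big).
$$

If $m\ge32k^2/(\alpha N)$, Chebyshev's inequality gives $W\ge m^k/2$ except with probability $\alpha/4$. For every value of $m$, therefore,

$$
\widehat m=(2W)^{1/k}+\frac{32k^2}{\alpha N}
$$

is at least $m$ with probability at least $1-\alpha/4$.

Say that the check passes when $\widehat m\le\beta N\gamma^2$. In that case report

$$
L=\Big[1-\frac{\widehat f}{1-\epsilon/8}-\Delta_R\Big]_+,
$$

and otherwise report zero.

*Coverage.* Let $E$ be the event that the check passes and $|\widehat f-\bar f|>\epsilon\bar f/8$. If $m\le\beta N\gamma^2$, then (13) gives $\Pr(E)\le\alpha/4$. If $m>\beta N\gamma^2$, the check itself passes with probability at most $\alpha/4$. Outside $E$ we have $L\le[\eta_R-\Delta_R]_+$. Hoeffding's inequality over the releases now gives coverage at every instance.

*Resolution.* Averaging over the releases gives $\mathbb EW\le2\,k!\,v^k+\sigma^{2k}/R$. For large enough $C$, the condition on $n$ ensures $N\ge k$ and, by Markov's inequality, that the check passes with probability at least $1-\alpha/4$. The condition $|\mu_Q-\tau|\le K\gamma$ gives $\bar f\le1-\eta_R(\gamma)+\epsilon/4$. When the check passes and $E$ does not occur,

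$$
\frac{\widehat f}{1-\epsilon/8}\le\bar f+\frac\epsilon3,\qquad\text{so}\qquad
L\ge\eta_R(\gamma)-\frac{7\epsilon}{12}-\Delta_R .
$$

Finally, $\eta_R(\gamma)\ge\eta(\gamma)-\Delta_R$ except with probability $\alpha/2$, and $2\Delta_R\le5\epsilon/12$ for $R\ge C$. The three failure probabilities sum to at most $\alpha$. ∎
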